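# Last-Iterate Convergence of Independent and Decentralized Learning in Markov Potential Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maheshwari, Wu, Pai and Sastry showed that independent actor-critic learners in a discounted Markov potential game approach a superlevel set of the potential. That set can be the whole policy space. We prove that the same dynamics, with no additional hypothesis, almost surely approach the set of $O(\sqrt\Theta)$-Nash equilibria, where $\Theta$ is the total exploration probability. With vanishing exploration they approach exact equilibria, and the Nash gap of the current policy is almost surely $O(t^{-1/8}\log t)$ in every such game. For a variant with inertia we prove finite-time, high-probability bounds with polynomial constants: $\widetilde O(T^{-1/4})$ for the time-averaged Nash gap and $\widetilde O(T^{-1/6})$ for the last iterate. The best previous bounds for uncoordinated learning along one trajectory were $\widetilde O(T^{-1/5})$ and $\widetilde O(T^{-1/9})$.

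## 1 Introduction

In traffic networks, energy markets and robot teams, several decision makers steer one common state. Markov games are the standard model of such systems. A participant often sees only the state and her own reward, so her simplest course is to ignore the others and run a single-agent reinforcement learning rule.

Maheshwari et al. (2024a) analyzed this behavior in Markov potential games (MPGs). Each of their players runs a fast temporal-difference critic, moves her policy slowly toward the greedy action, and explores with probability $\theta_i$. Their main theorem says that if $\Theta=\sum_i\theta_i$ is below a constant multiple of $\epsilon$, the policies converge almost surely to
$$\Pi^*_\epsilon=\Big\{\pi:\ \Phi(\pi)\ge\min_{\pi'\in\mathsf{NE}(\epsilon)}\Phi(\pi')\Big\}.$$
Here $\Phi$ is the potential and $\mathsf{NE}(\epsilon)$ is the set of $\epsilon$-Nash equilibria. To conclude that the limit is an approximate equilibrium, they assume that $\Pi^*_\epsilon$ consists of approximate equilibria. This fails in very simple games, where $\Pi^*_\epsilon$ can contain every policy (Section 4). We therefore ask:

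> *Do independent actor-critic learners settle at Nash equilibria in every Markov potential game, and how fast?*

We give three answers. All hold under a reachability condition weaker than the positivity of transitions assumed in that paper.

- **(i) Constant exploration.** For the original dynamics and step sizes, the Nash gap is asymptotically at most $C\sqrt\Theta$ almost surely. Nothing is assumed about the equilibrium set, and $C$ is uniform over payoffs and admissible transition kernels (Theorem 1(a)).
- **(ii) Vanishing exploration.** With suitable schedules, the Nash gap is almost surely $O(t^{-1/8}\log t)$ and its time average is $O(t^{-1/4}\log^2t)$. The schedules use no horizon and no parameter of the game (Theorem 1(b)).
- **(iii) Finite time.** If the actor takes rare full steps in place of frequent small ones, then with high probability the time-averaged gap is $\widetilde O(T^{-1/4})$. With a second tuning, the gap at time $T$ is $\widetilde O(T^{-1/6})$. The constants are polynomial in the numbers of players, states and individual actions (Theorem 2).

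The difficulty in (i) and (ii) is that exploration and estimation errors can lower the potential near equilibria. The policies might descend while nearly in equilibrium, climb back through profiles with a large gap, and repeat this forever. We show that every interval of potential values attained by $\epsilon$-equilibria has length $O(\epsilon)$ (Lemma 4). Descents are therefore shallow, whereas passing through a profile with gap $g$ raises the potential by order $g^2$.

### 1.1 Additional related works

For the same dynamics, Maheshwari et al. (2024b) prove convergence to a neighborhood of the equilibria in near-potential games, assuming finitely many equilibria. The corresponding result of Candogan et al. (2013) on fictitious play makes the same assumption. Donmez et al. (2026) treat identical-interest games with a different, three-timescale scheme. They obtain a limiting gap linear in a fixed exploration rate, with no convergence rate. Leslie and Collins (2006) give an asymptotic result for stateless games.

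The closest finite-time work is Etesami (2026b), which improves on Etesami (2026a). In the single-trajectory, uncoordinated setting, it proves a high-probability time-averaged gap of $\widetilde O(T^{-1/5})$. With another tuning it proves a gap of $\widetilde O(T^{-1/9})$ at a prescribed time. Both bounds carry additive residual terms for potential approximation, oracle bias and transition sensitivity. For MPGs, Theorem 2 improves both exponents and has no residual term. Etesami also covers $\alpha$-potential games, uses a weaker visitation condition and avoids distribution-mismatch factors. We claim no improvement in those respects. Other finite-sample results use episodic sampling (Dong et al., 2024) or coordinated turn-taking (Song et al., 2022).

Several of our tools have earlier sources. Lemma 4 adapts the quantitative Sard theorem of Yomdin (1983) to the Nash gap, using a selection argument in the style of Kurdyka (1998). Turning such estimates into square-root bias bounds is due to Tadić and Doucet (2017) for unconstrained gradient search; see also Bolte et al. (2024). The level-crossing argument goes back at least to Benaïm et al. (2005). Inertia appears in Arslan and Yüksel (2017) and Yongacoglu et al. (2025), and our comparison of critics at several scales follows Lepski (1991).

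**Outline.** Section 2 defines the model. Section 3 contains the dynamics and both theorems. Section 4 gives an example and Section 5 concludes. Standard tools and the estimates on the critic are in the appendix.

## 2 Model

A Markov game has players $I=\{1,\dots,N\}$, a finite state set $S$, finite action sets $A_i$, payoffs $u_i(s,a)$, a transition kernel $P(s'|s,a)$ and a discount factor $\delta\in(0,1)$. We scale payoffs so that $|u_i|\le1$, and write $H=1/(1-\delta)$ and $\bar A=\max_i|A_i|$.

Let $\Pi=\prod_i\Delta(A_i)^S$ be the set of stationary policy profiles, and let $\pi^\circ$ be the uniform profile. We use the norm $\|\pi-\pi'\|=\max_s\sum_i\|\pi_i(s)-\pi_i'(s)\|_1$. The value and Q-functions are
$$V_i(s,\pi)=\mathbb E_\pi\Big[\sum_{k\ge0}\delta^ku_i(s^k,a^k)\,\Big|\,s^0=s\Big],$$
$$Q_i(s,a_i;\pi)=\mathbb E_{a_{-i}\sim\pi_{-i}(s)}\Big[u_i(s,a)+\delta\sum_{s'}P(s'|s,a)V_i(s',\pi)\Big].$$
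Both are bounded by $H$ in absolute value.

**Definition 1 (Leonardos et al., 2022).** The game is an MPG if some $\Phi:S\times\Pi\to\mathbb R$ satisfies, for all $s,i,\pi,\pi_i'$,
$$\Phi(s,\pi_i',\pi_{-i})-\Phi(s,\pi)=V_i(s,\pi_i',\pi_{-i})-V_i(s,\pi).$$

Throughout, the game is an MPG. Fix $\mu\in\Delta(S)$ with full support. Put $V_i(\mu,\pi)=\sum_s\mu(s)V_i(s,\pi)$ and $\Phi(\pi)=\sum_s\mu(s)\Phi(s,\pi)$, shifted so that $\Phi(\pi^\circ)=0$. The distribution $\mu$ serves only the analysis, and play may start anywhere. Changing one player's policy at a time gives
$$\Phi(\pi)=\sum_i\big[V_i(\mu,\pi_{\le i},\pi^\circ_{>i})-V_i(\mu,\pi_{<i},\pi^\circ_{\ge i})\big],\qquad|\Phi|\le2NH.\tag{1}$$

**Definition 2.** The Nash gap of $\pi$ is
$$\mathrm{Gap}(\pi)=\max_{i,s,\pi_i'}\big[V_i(s,\pi_i',\pi_{-i})-V_i(s,\pi)\big],$$
and $\mathsf{NE}(\epsilon)=\{\pi:\mathrm{Gap}(\pi)\le\epsilon\}$.

We also use the one-stage gaps
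$$g_i(s;\pi)=\max_{a_i}Q_i(s,a_i;\pi)-V_i(s,\pi)\ge0,\qquad g(\pi)=\max_{i,s}g_i(s;\pi).$$

## 3 Independent and Decentralized Learning Dynamics

**Information available to players.** Play follows one trajectory and is never reset. Player $i$ sees the states, her own actions and her own rewards $r_i^t=u_i(s^t,a^t)$. All randomization is private. We write $\mathcal F_t$ for the full history up to and including $s^t$.

### 3.1 Learning Dynamics

**Algorithm 1** (Maheshwari et al., 2024a). Player $i$ starts from $q_i^0=0$ and any $\pi_i^0$. In stage $t$ she does the following.

1. She draws $a_i^t$ from $\sigma_i^t(s^t)$, where $\sigma_i^t=(1-\theta_i^t)\pi_i^t+\theta_i^t\pi_i^\circ$.
2. With $z=(s^t,a_i^t)$, she updates the critic:
$$q_i^{t+1}(z)=q_i^t(z)+\alpha_i^t\big(r_i^t+\delta\,\pi_i^t(s^{t+1})^\top q_i^t(s^{t+1})-q_i^t(z)\big).\tag{2}$$
3. She picks any $\mathrm{br}_i^t\in\arg\max_{y\in\Delta(A_i)}y^\top q_i^t(s^t)$ and updates the actor:
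$$\pi_i^{t+1}(s^t)=\pi_i^t(s^t)+\beta_i^t\big(\mathrm{br}_i^t-\pi_i^t(s^t)\big).\tag{3}$$

All other entries stay as they are. By induction, $|q_i^t|\le H$.

### 3.2 Convergence Analysis

**Assumption 1.** There are $m\ge1$ and $\zeta>0$ such that, from any state and under any history-dependent choice of actions, each given state is visited within the next $m$ stages with probability at least $\zeta$. We put $\eta=\zeta/(16m)$.

Positivity of all transition probabilities is the case $m=1$.

Let $n^t$ count the stages $k\le t$ with $s^k=s^t$, and let $\tilde n_i^t$ count those with $(s^k,a_i^k)=(s^t,a_i^t)$. We consider two alternative schedules. The first includes every schedule allowed by Maheshwari et al. (2024a).

**Assumption 2 (constant exploration).** We have $\theta_i^t=\theta_i\in(0,1)$, $\alpha_i^t=\alpha_i(\tilde n_i^t)$ and $\beta_i^t=\beta_i(n^t)$. The sequences $\alpha_i(\cdot),\beta_i(\cdot)$ are non-increasing with values in $(0,1)$, and for all $i,j$:

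- (i) $\sum_n\beta_i(n)=\infty$, and $\sum_n\alpha_i(n)^r<\infty$ for some $r>1$;
- (ii) $\alpha_i(\lfloor xn\rfloor)/\alpha_i(n)$ and $\beta_i(\lfloor xn\rfloor)/\beta_i(n)$ are bounded in $n$ for each $x\in(0,1)$;
- (iii) $\beta_i(n)/\alpha_j(n)\to0$;
- (iv) $\alpha_i(n)/\alpha_j(n)$ and $\beta_i(n)/\beta_j(n)$ are bounded.

**Assumption 3 (vanishing exploration).** The parameters $\theta_i^t,\alpha_i^t,\beta_i^t\in(0,1)$ are functions of $n=n^t$ with
$$\theta_i^t\asymp n^{-1/4},\qquad\alpha_i^t\asymp n^{-1/2},\qquad\beta_i^t\asymp n^{-1}\log(1+n).$$
The implied positive constants are arbitrary and may differ between players.

We call a constant *structural* if it depends only on $I,S,(A_i),\delta,\mu,m,\zeta$ and the schedules. It may not depend on $u$, on $P$, or on the numbers $\theta_i$ of Assumption 2. The letters $c,C$ denote positive structural constants that can change from line to line.

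**Theorem 1.** *Under Assumption 1, there is a structural constant $C$ such that Algorithm 1 has the following properties with probability 1.*

*(a) Under Assumption 2, with $\Theta=\sum_i\theta_i$,*
$$\limsup_{t\to\infty}\mathrm{Gap}(\pi^t)\le C\sqrt\Theta.$$
*Moreover, the limit points of $\Phi(\pi^t)$ form an interval of length at most $C\Theta$ contained in $\Phi(\mathsf{NE}(C\Theta))$.*

*(b) Under Assumption 3, $\Phi(\pi^t)$ converges, and for all sufficiently large $t$,*
$$\mathrm{Gap}(\pi^t)\le C\,t^{-1/8}\log t,\qquad\frac1t\sum_{k<t}\mathrm{Gap}(\pi^k)\le C\,t^{-1/4}\log^2t.$$

The second sentence of (a) already implies convergence to $\Pi^*_{C\Theta}$, which is the earlier theorem up to the value of the constant. Since $\mathrm{Gap}$ is continuous on the compact set $\Pi$, we also obtain the following.

**Corollary 1.** *Under Assumptions 1 and 2, $\pi^t$ converges almost surely to the set $\mathsf{NE}(\epsilon)$ whenever $\Theta\le(\epsilon/C)^2$. Under Assumptions 1 and 3, it converges almost surely to the set $\mathsf{NE}(0)$.*

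To prove Theorem 1, we treat both schedules together through the following reference sequences.

| | $\hat\alpha_t$ | $\hat\beta_t$ | $\hat\theta_t$ | $\hat\epsilon_t$ |
|---|---|---|---|---|
| Assumption 2 | $\alpha_1(t)$ | $\beta_1(t)$ | $1$ | $\Theta$ |
| Assumption 3 | $t^{-1/2}$ | $t^{-1}\log t$ | $t^{-1/4}$ | $t^{-1/4}\log^2t$ |

Cut time into blocks $[t_k,t_{k+1})$ of length $\ell_k=\lceil\hat\theta_{t_k}^{-1}\log^2t_k\rceil$, starting at $t_1=3$. The next two lemmas are proved in Appendix B.

**Lemma 1.** *We have $\ell_k\hat\beta_{t_k}=o(\hat\epsilon_{t_k})$ and $\sum_k\ell_k\hat\beta_{t_k}=\infty$. Almost surely, for all large $k$, every state is visited at least $\eta\ell_k$ times in block $k$, and for all $i$ and all $t$ in that block,*
$$c\hat\beta_{t_k}\le\beta_i^t\le C\hat\beta_{t_k},\qquad\|q_i^t-Q_i(\cdot\,;\pi^t)\|_\infty\le C\hat\epsilon_{t_k}.$$

**Lemma 2.** *Let $w^\pi(s)=\sum_k\delta^k\Pr_\pi(s^k=s)$ with $s^0\sim\mu$, so that $\mu(s)\le w^\pi(s)\le H$.*

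*(a) $V_i$ and $Q_i$ are $H^2$-Lipschitz in $\pi$. Hence $g_i$, $g$ and $\mathrm{Gap}$ are $2H^2$-Lipschitz.*

*(b) If $\pi'=(\pi_i',\pi_{-i})$, then $\Phi(\pi')-\Phi(\pi)=\sum_sw^{\pi'}(s)(\pi_i'(s)-\pi_i(s))^\top Q_i(s;\pi)$.*

*(c) $\mathrm{Gap}(\pi)\le Hg(\pi)$.*

*(d) $\Phi$ is smooth on $\Pi$, with a structural bound on its second derivatives. If each $v_i(s)$ has zero sum, then $D\Phi(\pi)[v]=\sum_{i,s}w^\pi(s)\,v_i(s)^\top Q_i(s;\pi)$.*

By part (a), the gap bounds of Theorem 1 also hold for the profiles $\sigma^t$ that are actually played.

We first show that the potential rises over a block unless the gap is small. Put $\varpi_k=\pi^{t_k}$.

**Lemma 3.** *There are structural constants $c_1,C_1,C_2$ such that, with $h_k=c_1\ell_k\hat\beta_{t_k}$ and $\epsilon_k=C_2\hat\epsilon_{t_k}$, almost surely for all large $k$,*
$$\|\varpi_{k+1}-\varpi_k\|\le C_1h_k,\qquad\Phi(\varpi_{k+1})-\Phi(\varpi_k)\ge h_k\big(g(\varpi_k)-\epsilon_k\big).\tag{4}$$
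*Also $\|\pi^t-\varpi_k\|\le C_1h_k$ throughout block $k$.*

*Proof.* Write $\hat\beta=\hat\beta_{t_k}$ and $\hat\epsilon=\hat\epsilon_{t_k}$. Each stage moves the policy by at most $C\hat\beta$, which gives the distance bounds. By Lemma 1,
$$(\mathrm{br}_i^t-\pi_i^t(s^t))^\top Q_i(s^t;\pi^t)\ge g_i(s^t;\pi^t)-C\hat\epsilon.$$
Taylor's formula and Lemma 2(d) then give
$$\Phi(\pi^{t+1})-\Phi(\pi^t)\ge c\hat\beta\sum_ig_i(s^t;\pi^t)-C\hat\beta(\hat\epsilon+\hat\beta).$$
Let $(i,s)$ attain $g(\varpi_k)$. At each of the at least $\eta\ell_k$ visits to $s$, we have $g_i(s;\pi^t)\ge g(\varpi_k)-C\ell_k\hat\beta$. All other gap terms are nonnegative. Summing over the block and using $\ell_k\hat\beta=o(\hat\epsilon)$ proves (4). ∎

The next lemma is the key step. Define the compact set $E(\epsilon)=\{\Phi(\pi):g(\pi)\le\epsilon\}$.

**Lemma 4.** *There is a structural constant $K\ge1$ with the following properties.*

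*(a) For every $\epsilon\ge0$, every interval contained in $E(\epsilon)$ has length at most $K\epsilon$.*

*(b) For every $v\in\mathbb R$ there is $r>0$, depending on $v$ and the game, such that $|\Phi(\pi)-v|\le Kg(\pi)$ whenever $|\Phi(\pi)-v|<r$.*

*Proof.* We use facts (F1)–(F4) of Appendix A.

(a) By (1) and Cramer's rule, $V_i$, $Q_i$ and $\Phi$ are rational functions of $(G,\pi)$, where $G=(u,P)$. Let $\mathcal G$ be the set of games with $|u_i|\le1$ for which (1) is a potential for the functions $V_i(\mu,\cdot)$. It contains all MPGs of the given size, and Lemma 2 holds for each of its members. By (F1), $\mathcal G$ is semialgebraic, and so is
$$\lambda(\epsilon)=\sup\{y-x:\ G\in\mathcal G,\ x\le y,\ [x,y]\subseteq E_G(\epsilon)\}\le4NH.$$

By (F2), for $v\in E_G(\epsilon)$ we can choose a profile $\pi(G,\epsilon,v)$ with potential $v$ and $g\le\epsilon$, semialgebraically in $(G,\epsilon,v)$. By (F3), any interval in $E_G(\epsilon)$ is, apart from finitely many points, a union of at most $M$ open intervals on which every coordinate of $v\mapsto\pi$ is $C^1$ and monotone. The number $M$ does not depend on $(G,\epsilon)$.

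Fix one such open interval, and let $d_i(s,a)=\max_bQ_i(s,b;\pi)-Q_i(s,a;\pi)$. Since $\sum_a\pi_i(s,a)d_i(s,a)=g_i(s;\pi)\le\epsilon$, we have
$$0\le d_i(s,a)\le\min\{2H,\ \epsilon/\pi_i(s,a)\}.$$
Differentiate $\Phi(\pi)=v$ in $v$. Lemma 2(d) and $\sum_a\dot\pi_i(s,a)=0$ give
$$1=-\sum_{i,s,a}w^\pi(s)\,\dot\pi_i(s,a)\,d_i(s,a)\le H\sum_{i,s,a}|\dot\pi_i(s,a)|\min\Big\{2H,\frac{\epsilon}{\pi_i(s,a)}\Big\}.$$
Now integrate in $v$. Each coordinate is monotone with values in $[0,1]$, so for $0<\epsilon\le1$ each summand integrates to at most
$$\int_0^1\min\{2H,\epsilon/y\}\,dy=\epsilon\big(1+\log(2H/\epsilon)\big).$$
Hence $\lambda(\epsilon)\le MHN|S|\bar A\,\epsilon\,(1+\log(2H/\epsilon))$.

By (F4), near $0$ the function $\lambda$ either vanishes or is asymptotic to a positive multiple of a power of $\epsilon$. The bound just proved forces the exponent to be at least $1$. Since $\lambda$ is bounded and non-decreasing, $\lambda(\epsilon)\le K\epsilon$ for all $\epsilon\ge0$.

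(b) The function $\varphi(y)=\min\{g(\pi):\Phi(\pi)=y\}$ is semialgebraic on the interval $\Phi(\Pi)$. We treat $y>v$; the other side is symmetric. We may assume that $\varphi$ is defined on some $(v,v+r)$, and by (F3) that it is monotone there.

If $\varphi(v+)>0$, the claim holds after shrinking $r$. Otherwise $\varphi$ is non-decreasing on $(v,v+r)$. Then $(v,y]\subseteq E(\varphi(y))$, and part (a) gives $y-v\le K\varphi(y)$. ∎

**Lemma 5.** *Suppose (4) holds for all large $k$, with $h_k\to0$ and $\sum_kh_k=\infty$. Put $F_k=\Phi(\varpi_k)$.*

*(a) If $\epsilon_k\equiv\epsilon>0$, the limit points of $F_k$ form an interval in $E(\epsilon)$ of length at most $K\epsilon$, and $\limsup_kg(\varpi_k)\le C\sqrt\epsilon$.*

*(b) If $\epsilon_k\downarrow0$ and $\epsilon_k-\epsilon_{k+1}=o(h_k\epsilon_k)$, then $F_k$ has a limit $F^*$. For large $k$ we have $|F_k-F^*|\le3K\epsilon_k$ and $g(\varpi_k)\le C\sqrt{\epsilon_k}$.*

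*Proof.* We first bound the gap by a later gain in potential. Let $k'>k$ be the first index with $\sum_{j=k}^{k'-1}h_j\ge\sqrt{\epsilon_k}$. For $k\le j<k'$, Lemma 2(a) gives $g(\varpi_j)\ge g(\varpi_k)-2H^2C_1\sqrt{\epsilon_k}$. Summing (4) over these $j$ yields
$$g(\varpi_k)\le\epsilon_k+2H^2C_1\sqrt{\epsilon_k}+\frac{(F_{k'}-F_k)^+}{\sqrt{\epsilon_k}}.\tag{5}$$

(a) Since $F_{k+1}-F_k\to0$, the limit points form the interval $[\liminf F_k,\limsup F_k]$. Suppose an interior point $v$ is not in $E(\epsilon)$. Then some $(v-r,v+r)$ misses $E(\epsilon)$, and by (4), $F_{k+1}>F_k$ whenever $F_k$ lies in it. For large $k$ the increments are smaller than $r$ in absolute value, so $F_k\ge v$ implies $F_{k+1}\ge v$. This contradicts $\liminf F_k<v<\limsup F_k$. As $E(\epsilon)$ is closed, a nondegenerate limit interval lies in $E(\epsilon)$.

If the interval is a single point, note that (4) and $\sum h_k=\infty$ force $\liminf g(\varpi_k)\le\epsilon$. By compactness, that point also lies in $E(\epsilon)$.

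Lemma 4(a) now bounds the length by $K\epsilon$. For $\epsilon\le1$, (5) gives the bound on $g$. For $\epsilon>1$, it follows from $g\le2H$.

(b) Part (a) applies with every fixed $\epsilon>0$, so $F_k$ converges. Put $D_k=F^*-F_k$. Lemma 4(b) with $v=F^*$ and (4) give, for large $k$,
$$D_{k+1}\le D_k-h_k\big(|D_k|/K-\epsilon_k\big).\tag{6}$$
If $D_k<-K\epsilon_k$ for such a $k$, then $D_{k+1}\le D_k<-K\epsilon_{k+1}$. By induction the sequence stays below $D_k<0$, although it tends to $0$. Hence $D_k\ge-K\epsilon_k$.

For large $k$ we also have $h_k<K$ and $\epsilon_{k+1}\ge(1-h_k/(2K))\epsilon_k$. Then (6) gives
$$D_{k+1}-2K\epsilon_{k+1}\le(1-h_k/K)(D_k-2K\epsilon_k).$$
So the ratio $(D_k-2K\epsilon_k)^+/\epsilon_k$ is multiplied by at most $1-h_k/(2K)$ at each step, and tends to $0$. Thus $D_k\le3K\epsilon_k$ eventually. It follows that
$$F_j-F_k\le4K\epsilon_k\qquad\text{for all large }k\text{ and all }j\ge k,\tag{7}$$
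and (5) completes the proof. ∎

*Proof of Theorem 1.* Work on the almost sure event of Lemma 3. Within block $k$, both $g(\pi^t)$ and $\Phi(\pi^t)$ differ from their values at $\varpi_k$ by $O(h_k)=o(\epsilon_k)$. Part (a) therefore follows from Lemma 5(a) with $\epsilon=C_2\Theta$, together with Lemma 2(c).

Under Assumption 3, $\epsilon_k$ is eventually decreasing and $\epsilon_k-\epsilon_{k+1}=O(\epsilon_k\ell_k/t_k)$, while $h_k=c_1\ell_kt_k^{-1}\log t_k$. So Lemma 5(b) applies. It gives the convergence of $\Phi(\pi^t)$ and the last-iterate bound.

For the average, sum (4) over the blocks that meet $[T,2T)$, for large $T$. On these blocks $h_k\asymp\ell_kT^{-1}\log T$, so (7) gives
$$\frac{\log T}{T}\sum_k\ell_k\,g(\varpi_k)\le C\hat\epsilon_T(1+\log T).$$
Hence $\sum_{T\le t<2T}\mathrm{Gap}(\pi^t)\le CT^{3/4}\log^2T$. Summing over dyadic $T$ finishes the proof. ∎

### 3.3 Finite-Time Analysis with Inertia

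The constant in Theorem 1 is not explicit, and the time at which the bounds begin to hold depends on the game. To obtain explicit bounds, we replace the small step (3) by a full step taken with small probability. A player may then act on a critic made obsolete by someone else's recent move. To limit the damage, she consults critics of several speeds.

The parameters are an integer $\Lambda$, a power of two $\gamma<1$, an accuracy $\kappa=2^{-J}$ and thresholds $\tau_t$. Set
$$W=\frac{\Lambda}{\gamma\kappa^2},\qquad R=\Lambda^2W,\qquad p=\frac1{\Lambda W},\qquad\epsilon=4\Lambda^3\gamma.$$

**Algorithm 2.** Player $i$ holds a deterministic policy, written $\pi_i^t(s)\in A_i$, and explores with probability $\theta_i^t=\gamma$. She runs critics $q_{i,0},\dots,q_{i,J}$ from zero by rule (2), using the constant step size $4^{-j}$ for $q_{i,j}$.

In each stage an independent private coin gives her an *opportunity* with probability $p$. She then computes the scores
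$$\Psi_i^t(a)=\min_{0\le j\le J}\Big\{q_{i,j}^t(s^t,a)-q_{i,j}^t(s^t,\pi_i^t(s^t))+2\Lambda2^{-j}\Big\},\qquad a\in A_i.$$
If the highest score is at least $\tau_t$, she *switches*: $\pi_i^{t+1}(s^t)$ becomes an action with that score. In all other cases her policy is unchanged.

Given a horizon $T$, we use one of two tunings.

- **(A)** $\gamma\in[\Lambda T^{-1/4},2\Lambda T^{-1/4})$, $\ \kappa=\gamma$, $\ \tau_t=\epsilon$.
- **(L)** $\gamma\in[\Lambda T^{-1/6},2\Lambda T^{-1/6})$, $\ \kappa=\gamma^2$, $\ \tau_t=\epsilon+4\Lambda\kappa t/R$.

Players share these parameters, but there are no phases, turns or common random numbers. We assume $\epsilon\le1$, since otherwise the bounds below exceed $2H$ and hold for any policy.

**Theorem 2.** *Let Assumption 1 hold, let $\rho\in(0,1)$, and let*
$$x=\log\frac{10N|S|\bar AT^3}{\rho},\qquad\Lambda\ge\frac{100N|S|\bar AH^2x^2}{\eta}.$$
*Then Algorithm 2 satisfies each of the following with probability at least $1-\rho$:*
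$$\text{under (A),}\quad\frac1T\sum_{t<T}\mathrm{Gap}(\pi^t)\le2\Lambda^5T^{-1/4};\qquad\text{under (L),}\quad\mathrm{Gap}(\pi^T)\le2\Lambda^5T^{-1/6}.$$

For the played profiles $\sigma^t$, each bound grows by at most $4NH^2\gamma$. We have not optimized the powers of $\Lambda$.

In the proof we take $\mu$ uniform. A *switching stage* is one in which some player switches. Let $\mathrm{age}_t=t-t'-1$, where $t'$ is the last switching stage before $t$, or $-1$ if there is none. Define
$$\Delta_i^t(s,a)=Q_i(s,a;\pi_i^t,\sigma_{-i}^t)-Q_i(s,\pi_i^t(s);\pi_i^t,\sigma_{-i}^t).$$
This depends on $t$ only through $\pi^t$. By Lemma 2(a),
$$\big|\Delta_i^t(s,a)-\big(Q_i(s,a;\pi^t)-V_i(s,\pi^t)\big)\big|\le4NH^2\gamma\le\Lambda\gamma.\tag{8}$$

**Lemma 6.** *With probability at least $1-0.6\rho$, the following hold for all $t<T$, $i$ and $a$.*

*(a) $\Psi_i^t(a)\le\Delta_i^t(s^t,a)+4\Lambda\kappa+8\Lambda\kappa\sqrt{W/(\mathrm{age}_t+1)}$.*

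*(b) If $\mathrm{age}_t\ge W$, then $0\le\Psi_i^t(a)-\Delta_i^t(s^t,a)\le4\Lambda\kappa$.*

*(c) In any $R-W$ consecutive stages before $T$, every player has an opportunity at every state.*

The proof is in Appendix B. The next lemma shows that obsolete critics cost little in total.

**Lemma 7.** *With probability at least $1-0.8\rho$, the conclusions of Lemma 6 hold, there are fewer than $B=1/(2\gamma)$ switching stages before $T$, and*
$$\sum_{t<T}\big(\Phi(\pi^{t+1})-\Phi(\pi^t)\big)^+\le2\Lambda^2.$$

*Proof.* Let $T_1<T_2<\cdots$ be the switching stages before $T$, and put $T_0=-1$. Imagine that the coins are tossed forever. If $T_{k-1}$ exists, let $D_k\ge1$ be the time from $T_{k-1}$ to the next opportunity of any player, and set
$$Z_k=\min\{1,\ \Lambda\kappa\sqrt{W/D_k}\}.$$
Otherwise set $Z_k=0$.

Given the history through stage $T_{k-1}$, each value of $D_k$ has probability at most $Np$. The conditional mean of $D_k^{-1/2}$ is therefore at most
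$$Np\sum_{1\le n\le1/(Np)}n^{-1/2}+\sqrt{Np}\le3\sqrt{Np}.$$
So $Z_k$ has conditional mean at most $3\Lambda\kappa\sqrt{N/\Lambda}\le\Lambda\gamma$.

Let $X$ count the stages before $T$ in which two or more players have an opportunity. Under (A) we have $Tp^2\le16\gamma^2$, and under (L) we have $Tp^2\le64\Lambda^2\gamma^4$. Since $\gamma\le1/(4\Lambda^3)$, in both cases $\mathbb EX\le TN^2p^2\le1$. By (F5), except with probability $2e^{-x}\le0.2\rho$,
$$X+\sum_{k\le B}Z_k\le(2+x)+(\Lambda+x)\le\tfrac32\Lambda.\tag{9}$$

Suppose only one player has an opportunity at $T_k$. Note that $D_k\le\mathrm{age}_{T_k}+1$. By Lemma 6(a) and (8), her new action has true advantage $Q_i-V_i$ at least
$$\epsilon-5\Lambda\gamma-8\Lambda\kappa\sqrt{W/D_k}\ \ge\ \epsilon/2-8\Lambda\kappa\sqrt{W/D_k}.$$
By Lemma 2(b), $\Phi$ changes by this advantage times a weight in $[1/|S|,H]$. Also, every change of $\Phi$ is at least $-4NH\ge\epsilon/\Lambda-\Lambda$. Hence at every switching stage,
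$$\Phi(\pi^{T_k+1})-\Phi(\pi^{T_k})\ge\frac\epsilon\Lambda-\Lambda\big(Z_k+\mathbf 1\{\text{several opportunities at }T_k\}\big).$$

If there were $B$ switching stages, (9) would show that they raise $\Phi$ by at least $2\Lambda^2-\frac32\Lambda^2>4NH$, contradicting (1). So there are fewer than $B$. The decreases of $\Phi$ then total at most $\frac32\Lambda^2$, and the increases total at most $4NH+\frac32\Lambda^2\le2\Lambda^2$. ∎

*Proof of Theorem 2.* Let $\mathcal E$ be the event of Lemma 7.

**Tuning (L).** Work on $\mathcal E$. We have $2BR=\Lambda^3\gamma^{-6}\le T$. So one of the first $B$ disjoint intervals of length $2R$, say $[t,t+2R)$, contains no switch. By Lemma 6(c), every player declines an opportunity at every state during $[t+W,t+R)$. By Lemma 6(b),
$$\Delta_i^t(s,a)<\tau_{t+R}\qquad\text{for all }i,s,a.$$
From stage $t+2R$ on, as long as the policy is unchanged, every score is below $\tau_{t+R}+4\Lambda\kappa=\tau_{t+2R}$. So nobody switches again, and $\pi^T=\pi^t$. By (8),
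$$g(\pi^T)\le\tau_{t+R}+\Lambda\gamma\le\epsilon+8\Lambda\kappa B+\Lambda\gamma\le2\epsilon.$$
Therefore $\mathrm{Gap}(\pi^T)\le2H\epsilon\le\Lambda^4\gamma\le2\Lambda^5T^{-1/6}$.

**Tuning (A).** For $t\le T-2W$, let $(i,s)$ attain $g(\pi^t)$. Let $U_t$ be the event that the first opportunity at or after $t$ falls in $[t+W,t+2W)$, belongs to $i$ alone, and occurs at state $s$.

Until that first opportunity, the state follows the chain induced by $\sigma^t$, independently of the coins. By Lemma 8, this chain visits $s$ at least $\eta W$ times in expectation during $[t+W,t+2W)$. Hence
$$\Pr(U_t\mid\mathcal F_t)\ge p(1-p)^{2NW}\eta W\ge\frac{\eta}{2\Lambda}\ge\Lambda^{-2}.$$

Suppose $\mathcal E$ and $U_t$ occur and $g(\pi^t)\ge2\epsilon$. By Lemma 6(b) and (8), the highest score at that opportunity is at least $g(\pi^t)-\Lambda\gamma\ge\epsilon$. So player $i$ switches, and her new action has true advantage at least $g(\pi^t)-6\Lambda\gamma\ge g(\pi^t)/2$. This raises $\Phi$ by at least $g(\pi^t)/(2|S|)$.

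Put $Y_t=g(\pi^t)\mathbf 1\{g(\pi^t)\ge2\epsilon\}/(2H)\in[0,1]$. Let $t\le T-2W$ range over one residue class modulo $2W$. The windows $[t,t+2W)$ are disjoint, so on $\mathcal E$ we have $\sum_tY_t\mathbf 1_{U_t}\le2|S|\Lambda^2$. Since $U_t\in\mathcal F_{t+2W}$, (F5) gives, except with probability $e^{-x}$,
$$\Lambda^{-2}\sum_tY_t\le2\sum_tY_t\mathbf 1_{U_t}+2x.$$
Together these give $\sum_tY_t\le5|S|\Lambda^4$.

A union bound over the $2W\le T$ classes costs at most $0.1\rho$. Adding the classes and the last $2W$ stages, and using $W/T\le\gamma/\Lambda^3$, we get
$$\frac1T\sum_{t<T}\mathrm{Gap}(\pi^t)\le2H\epsilon+\frac{4H^2W(5|S|\Lambda^4+1)}{T}\le8H\Lambda^3\gamma+\Lambda^2\gamma\le\Lambda^4\gamma.$$
This is at most $2\Lambda^5T^{-1/4}$. ∎

## 4 An Illustrative Example

Take one state and three players with actions $\{0,1\}$. Everyone receives $1$ if all choose action $1$, and $0$ otherwise. If player $i$ chooses $1$ with probability $y_i$, then
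$$\Phi=H\big(y_1y_2y_3-\tfrac18\big),\qquad\mathrm{Gap}=Hg=H\max_i\,(1-y_i)\prod_{j\ne i}y_j.$$

Every profile $(0,0,y_3)$ is an equilibrium and minimizes $\Phi$. Thus $\Pi^*_\epsilon=\Pi$ for every $\epsilon$, and this set includes $(1,1,0)$, whose gap is $H$. The main theorem of Maheshwari et al. (2024a) gives no information here, and their additional assumption fails. The equilibrium set is infinite, so the refinement in Maheshwari et al. (2024b) does not apply either. Theorems 1 and 2 both apply.

The profiles $(y_1,1,1)$ with $y_1\ge1-\epsilon$ show that $E(\epsilon)$ contains an interval of length $H\epsilon$ for $\epsilon\le1$. So the linear order in Lemma 4(a) cannot be improved.

## 5 Conclusions

Under a reachability condition, independent actor-critic learners approach approximate equilibria in every Markov potential game. With vanishing exploration, their Nash gap tends to zero at a polynomial rate whose exponent does not depend on the game. Adding inertia gives explicit finite-time bounds.

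We do not know whether $\sqrt\Theta$ can be replaced by $\Theta$ for Algorithm 1, and we do not claim that any of the rates is optimal. Theorem 1 gives convergence to the equilibrium set, not to a single profile. It also remains open to obtain the bounds of Theorem 2 without knowing the horizon and bounds on the game parameters.

## References

- Arslan, G. and Yüksel, S. (2017). Decentralized Q-learning for stochastic teams and games. *IEEE Trans. Automatic Control* 62.
- Benaïm, M., Hofbauer, J. and Sorin, S. (2005). Stochastic approximations and differential inclusions. *SIAM J. Control Optim.* 44.
- Bochnak, J., Coste, M. and Roy, M.-F. (1998). *Real Algebraic Geometry*. Springer.
- Bolte, J., Le, T., Moulines, É. and Pauwels, E. (2024). Inexact subgradient methods for semialgebraic functions. arXiv:2404.19517.
- Candogan, O., Ozdaglar, A. and Parrilo, P. (2013). Dynamics in near-potential games. *Games Econ. Behav.* 82.
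- Dong, J., Wang, B. and Yu, Y. (2024). Convergence to Nash equilibrium and no-regret guarantee in (Markov) potential games. *AISTATS*.
- Donmez, A. S., Arslantas, Y. and Sayin, M. O. (2026). Actor-dual-critic dynamics for zero-sum and identical-interest stochastic games. arXiv:2602.00606.
- van den Dries, L. (1998). *Tame Topology and O-minimal Structures*. Cambridge University Press.
- Etesami, S. R. (2026a). High-probability Nash regret for decentralized learning in Markov α-potential games. arXiv:2609.14959.
- Etesami, S. R. (2026b). Fully online decentralized learning in Markov α-potential games with high-probability Nash regret and last-iterate guarantees. arXiv:2612.40623.
- Kakade, S. and Langford, J. (2002). Approximately optimal approximate reinforcement learning. *ICML*.
- Kurdyka, K. (1998). On gradients of functions definable in o-minimal structures. *Ann. Inst. Fourier* 48.
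- Leonardos, S., Overman, W., Panageas, I. and Piliouras, G. (2022). Global convergence of multi-agent policy gradient in Markov potential games. *ICLR*.
- Lepski, O. (1991). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* 35.
- Leslie, D. and Collins, E. (2006). Generalised weakened fictitious play. *Games Econ. Behav.* 56.
- Maheshwari, C., Wu, M., Pai, D. and Sastry, S. (2024a). Independent and decentralized learning in Markov potential games. arXiv:2205.14590, version of December 2024 (first posted 2022).
- Maheshwari, C., Wu, M. and Sastry, S. (2024b). Convergence of decentralized actor-critic algorithm in general-sum Markov games. arXiv:2409.04613.
- Song, Z., Mei, S. and Bai, Y. (2022). When can we learn general-sum Markov games with a large number of players sample-efficiently? *ICLR*.
- Tadić, V. and Doucet, A. (2017). Asymptotic bias of stochastic gradient search. arXiv:1709.00291.
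- Tsitsiklis, J. (1994). Asynchronous stochastic approximation and Q-learning. *Machine Learning* 16.
- Yomdin, Y. (1983). The geometry of critical and near-critical values of differentiable mappings. *Math. Ann.* 264.
- Yongacoglu, B., Arslan, G. and Yüksel, S. (2025). Unsynchronized decentralized Q-learning: two timescale analysis by persistence. *SIAM J. Control Optim.*

# Appendix

## A Review of Semialgebraic Geometry and Concentration

A set is semialgebraic if it is a finite Boolean combination of sets defined by real polynomial inequalities. A map is semialgebraic if its graph is. The following facts are standard (Bochnak et al., 1998; van den Dries, 1998).

- **(F1) Tarski–Seidenberg.** A set defined from semialgebraic sets by a first-order formula is semialgebraic.
- **(F2) Choice.** For semialgebraic $X\subseteq\mathbb R^a\times\mathbb R^b$, there is a semialgebraic map $f$ on the projection of $X$ to $\mathbb R^a$ with $(y,f(y))\in X$.
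- **(F3) Uniform monotonicity.** Let $f(y,v)$ be a semialgebraic map, with $v\in\mathbb R$. There is $M$ such that, for every $y$, each interval in the domain of $f(y,\cdot)$ is, apart from finitely many points, a union of at most $M$ open intervals on which all coordinates of $f(y,\cdot)$ are $C^1$ and monotone.
- **(F4) Growth.** A semialgebraic $f:(0,1)\to\mathbb R$ either vanishes near $0$, or satisfies $f(\epsilon)/\epsilon^r\to b$ as $\epsilon\downarrow0$ for some rational $r$ and real $b\ne0$.

We also use one concentration inequality.

- **(F5)** Let $Z_1,\dots,Z_n\in[0,1]$ be adapted, with conditional means $m_k$. Each of the inequalities $\sum Z_k\le2\sum m_k+x$ and $\sum m_k\le2\sum Z_k+2x$ fails with probability at most $e^{-x}$.

This follows from Markov's inequality, because the conditional means of $e^{Z_k}$ and $e^{-Z_k}$ are at most $e^{2m_k}$ and $e^{-m_k/2}$.

## B Remaining Proofs

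These proofs use Lemmas 8 and 9 of Appendix C. A *sweep* of a critic is a time interval in which the step sizes applied to each of its entries add up to at least $1$.

### B.1 Proof of Lemma 1

Under Assumption 2, monotonicity and (i) give $\hat\alpha_t=O(t^{-1/r})$, and (iii) gives $\hat\beta_t=o(\hat\alpha_t)$. So under either schedule,
$$\ell_k=o(t_k),\qquad\ell_k\hat\alpha_{t_k}\hat\theta_{t_k}\to0,\qquad\ell_k\hat\beta_{t_k}=o(\hat\epsilon_{t_k}).$$
Also $\sum_k\ell_k\hat\beta_{t_k}\ge\sum_{t\ge3}\hat\beta_t=\infty$. Below, primed constants may depend on the $\theta_i$ under Assumption 2. They are structural under Assumption 3.

*Visits.* In block $k$, each action has conditional probability at least $c'\hat\theta_{t_k}$. By Lemma 8 and Borel–Cantelli, every late block has at least $\eta\ell_k$ visits to each state and at least $c'\hat\theta_{t_k}\ell_k$ visits to each pair $(s,a_i)$.

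Thus eventually $\eta t/2\le n^t\le t+1$, and under Assumption 2 also $c't\le\tilde n_i^t\le t+1$. By Assumption 2(ii) and (iv), or by Assumption 3, for large $t$,
$$c\hat\beta_t\le\beta_i^t\le C\hat\beta_t,\qquad c'\hat\alpha_t\le\alpha_i^t\le C'\hat\alpha_t.$$
The reference sequences vary by a bounded factor within a block, which gives the claim on $\beta_i^t$.

It also follows that, for some constant $M'$, every late interval with $\sum\hat\alpha_t\hat\theta_t\ge M'$ is a sweep. Indeed, each complete block supplies every entry with at least a fixed fraction of its share of this sum, and the two incomplete blocks account for $o(1)$.

*The critic under Assumption 2.* Fix an integer $\nu\ge1$. For each $t'$, let $t''$ be the last time with $\sum_{t'\le k<t''}\hat\alpha_k\le(M'+1)\nu+1$. Apply Lemma 9 on $[t',t'']$ with $\bar\alpha_k=C'\hat\alpha_k$ and $x=2\log t'$. The failure probabilities are $O(t'^{-2})$, so almost surely the conclusion holds for all large $t'$.

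Given a large $t$, take the largest $t'$ with $\sum_{t'\le k<t}\hat\alpha_k\ge(M'+1)\nu$. Then $t\le t''$, the interval $[t',t)$ contains $\nu$ disjoint sweeps, and $t'\to\infty$ as $t\to\infty$. The policy moves by $o(1)$ on this interval, because $\hat\beta_k=o(\hat\alpha_k)$. Take $\bar\pi=\pi^t$ and $d=2\Theta+o(1)$. Since $\hat\alpha_{t'}\log t'\to0$,
$$\limsup_t\|q_i^t-Q_i(\cdot\,;\pi^t)\|_\infty\le2He^{-\nu/(2H)}+4H^2\Theta.$$
Letting $\nu\to\infty$ shows that the error is eventually at most $5H^2\Theta$.

*The critic under Assumption 3.* Take $t''=t$ and $t'=t-\lceil Ct^{3/4}\log t\rceil$, with $C$ large enough that $[t',t)$ eventually contains $\lceil H\log t\rceil$ disjoint sweeps. On this interval the policy moves by $O(t^{-1/4}\log^2t)$, and the exploration probabilities are $O(t^{-1/4})$.

Apply Lemma 9 with $\bar\pi=\pi^t$, $\bar\alpha_k=C'\hat\alpha_k$ and $x=3\log t$. The failure probabilities are summable in $t$, and the resulting error is
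$$O\big(t^{-1/2}+t^{-1/4}\sqrt{\log t}+t^{-1/4}\log^2t\big)=O(\hat\epsilon_t).\qquad∎$$

### B.2 Proof of Lemma 2

(a) The $\ell_1$ distance between product distributions is at most the sum of the distances between their factors. Subtracting Bellman equations therefore gives
$$\|V_i(\cdot,\pi)-V_i(\cdot,\pi')\|_\infty\le H\|\pi-\pi'\|+\delta\|V_i(\cdot,\pi)-V_i(\cdot,\pi')\|_\infty.$$
This is the bound for $V_i$. The same subtraction gives the constant $H+\delta H^2=H^2$ for $Q_i$.

(b), (c) Sum $\delta^k[u_i(s^k,a^k)+\delta V_i(s^{k+1},\pi)-V_i(s^k,\pi)]$ along a trajectory of $\pi'$ and take expectations. This gives the performance difference identity (Kakade and Langford, 2002): for any initial distribution, player $i$'s gain is
$$\mathbb E_{\pi'}\sum_k\delta^k\big(\pi_i'(s^k)-\pi_i(s^k)\big)^\top Q_i(s^k;\pi).$$
Starting from $\mu$ gives (b). The $k$-th term is at most $\delta^kg(\pi)$, which gives (c).

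(d) The denominators $\det(\mathrm{Id}-\delta P_\pi)$ that occur in (1), where $P_\pi$ is the state transition matrix under $\pi$, do not vanish on the compact set of games and profiles. This gives smoothness and the uniform bound. Differentiating (b) gives the formula in the directions $(\pi_i'-\pi_i,0)$, and these span the tangent space. ∎

### B.3 Proof of Lemma 6

Note that $J+1\le2^J\le T\le e^x$. We exclude three families of events.

1. Apply Lemma 9 to every player, every critic and every $t'<T$, with $t''=T$. The total failure probability is at most $4N|S|\bar AT^3e^{-x}=0.4\rho$.
2. By Lemma 8, except with probability $N|S|\bar AT^2e^{-x}\le0.1\rho$, every interval of $L_j=\lceil x\bar A4^j/(\eta\gamma)\rceil$ stages before $T$ is a sweep of $q_{i,j}$, for all $i$ and $j$.
3. Since $\eta p(R-W)\ge x$, Lemma 8 gives (c) except with probability $N|S|Te^{-x}\le0.1\rho$.

Suppose $\mathrm{age}_t\ge\Lambda4^j/\gamma$. This is at least $\lceil2Hx\rceil L_j$, so the stages since the last switch contain $\lceil2Hx\rceil$ disjoint sweeps. Lemma 9 with $d=0$ gives
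$$\|q_{i,j}^t-Q_i(\cdot\,;\pi_i^t,\sigma_{-i}^t)\|_\infty\le2He^{-x}+3H^2\sqrt x\,2^{-j}\le\Lambda2^{-j}.$$
For $j=0$ the error is at most $2H\le\Lambda$ at any age. Whenever the error is at most $\Lambda2^{-j}$, the $j$-th term in the definition of $\Psi_i^t(a)$ exceeds $\Delta_i^t(s^t,a)$ by an amount in $[0,4\Lambda2^{-j}]$.

If $\mathrm{age}_t\ge W$, this applies to every $j\le J$, which proves (b), and also (a) in this case.

Otherwise, let $j$ be the largest index such that $j=0$ or $\Lambda4^j/\gamma\le\mathrm{age}_t$. Then $\mathrm{age}_t+1\le\Lambda4^{j+1}/\gamma=4^{j+1}\kappa^2W$. Hence $2^{-j}\le2\kappa\sqrt{W/(\mathrm{age}_t+1)}$, which proves (a). ∎

## C Auxiliary Lemmas

**Lemma 8.** *Fix a state $s$ and a deterministic interval of $L$ stages. Suppose events $B_t\in\mathcal F_{t+1}$ satisfy $\Pr(B_t\mid\mathcal F_t)\ge b$ on this interval, with $\eta bL\ge1$. Then the number of stages at which $s^t=s$ and $B_t$ occurs has mean at least $\eta bL$. It is at least $\eta bL$ except with probability $e^{-\eta bL}$.*

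*Proof.* The interval contains $\lfloor L/(m+1)\rfloor\ge L/(4m)$ disjoint pieces of length $m+1$. In each piece, consider the first visit to $s$ after its initial stage. By Assumption 1, given the past, such a visit exists and is accompanied by $B_t$ with probability at least $\zeta b$. These conditional probabilities sum to at least $4\eta bL$. Apply (F5) with $x=\eta bL$. ∎

**Lemma 9.** *Consider a critic $q$ of player $i$ that follows (2), with step sizes $\alpha^k\in[0,1]$ determined by $\mathcal F_k$ and $a_i^k$. Fix times $t'<t''$, positive numbers $\bar\alpha_k$ for $t'\le k<t''$ with maximum $\bar\alpha$, and $x>0$. Outside an event of probability at most $2|S|\bar A(1+\sum_k\bar\alpha_k)e^{-x}$, the following holds for all $t\in[t',t'']$, $\bar\pi\in\Pi$, $d\ge0$ and $\nu\ge0$.*

*If $\alpha^k\le\bar\alpha_k$ and $\|(\pi_i^k,\sigma_{-i}^k)-\bar\pi\|\le d$ for $t'\le k<t$, and $[t',t)$ contains $\nu$ disjoint sweeps, then*
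$$\|q^t-Q_i(\cdot\,;\bar\pi)\|_\infty\le2He^{-\nu/(2H)}+3H^2\sqrt{\bar\alpha x}+2H^2d.$$

*Proof.* We separate noise from contraction, as in Tsitsiklis (1994). Let
$$y^k=r_i^k+\delta\,\pi_i^k(s^{k+1})^\top q^k(s^{k+1})\in[-H,H],\qquad\bar y^k=\mathbb E[y^k\mid\mathcal F_k,a_i^k].$$
For an entry $z$, put $b_k=\min\{\alpha^k,\bar\alpha_k\}\mathbf 1\{(s^k,a_i^k)=z\}$. Define $\xi^{t'}(z)=0$ and
$$\xi^{k+1}(z)=(1-b_k)\xi^k(z)+b_k(y^k-\bar y^k).$$

*Noise.* For $\lambda\in\mathbb R$, let $Y_k=\exp(\lambda\xi^k(z)-\lambda^2H^2\bar\alpha/2)$. Hoeffding's lemma and $b_k^2\le b_k\bar\alpha$ give
$$\mathbb E[Y_{k+1}\mid\mathcal F_k,a_i^k]\le Y_k^{1-b_k}\le(1-b_k)Y_k+b_k\le Y_k+\bar\alpha_k.$$
Thus $Y_k+\sum_{k\le l<t''}\bar\alpha_l$ is a nonnegative supermartingale. Apply the maximal inequality at level $e^x$, with $\lambda=\pm H^{-1}\sqrt{2x/\bar\alpha}$, to every entry. Outside an event of the stated probability,
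$$\|\xi^k\|_\infty\le\omega:=H\sqrt{2\bar\alpha x}\qquad\text{for all }k\in[t',t''].$$
This event does not depend on $t$, $\bar\pi$, $d$ or $\nu$.

*Contraction.* Write $Q=Q_i(\cdot\,;\bar\pi)$. Comparing $\bar y^k$ with the Bellman equation for $Q$ gives
$$|\bar y^k-Q(s^k,a_i^k)|\le\delta\|q^k-Q\|_\infty+2Hd.$$
For $t'\le k<t$, the vector $f^k=q^k-Q-\xi^k$ satisfies $f^{k+1}(z)=(1-b_k)f^k(z)+b_k(\bar y^k-Q(z))$. Put $X^k(z)=\big(|f^k(z)|-H(\omega+2Hd)\big)^+$. The last two relations imply
$$X^{k+1}(z)\le(1-b_k)X^k(z)+b_k\delta\|X^k\|_\infty.$$

So $\|X^k\|_\infty$ is non-increasing, and it starts at no more than $2H$. Over a sweep we have $\prod_k(1-b_k)\le1/e$ for every entry. Each sweep therefore multiplies $\|X^k\|_\infty$ by at most $\delta+(1-\delta)/e\le1-1/(2H)$. It follows that
$$\|q^t-Q\|_\infty\le2He^{-\nu/(2H)}+(H+1)\omega+2H^2d.$$
Since $(H+1)\omega\le3H^2\sqrt{\bar\alpha x}$, this is the claim. ∎
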